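# Algorithm Selection with One Spare CPU: Regret Independent of the Number of Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithm selection learns to allocate time among $K$ algorithms while solving a sequence of problem instances. Its known worst-case regret bounds grow with the length of the sequence. We show that one additional CPU removes this growth. Given $N$ static or dynamic time allocators, each using $Z$ independent CPUs, we describe a method on $Z+1$ CPUs whose expected wall-clock time exceeds that of each allocator by $O(Z^2K\mathcal L\log N)$, on sequences of any length. Here $\mathcal L$ is an unknown bound on the runtime of one designated allocator, such as the uniform one; the others may run forever. We assume that runs can be suspended and resumed, that solved instances can be kept for further runs, and that bookkeeping takes no time. With only $Z$ CPUs, the regret can be forced to grow as the square root of the number of instances. With any fixed number of CPUs, it can be forced to be $\Omega(K\mathcal L\log N)$, for large $K$ and $\mathcal L$ and $N\ge K^3$. In this range our bound is therefore optimal up to a factor depending only on $Z$.

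## 1 Introduction

Different algorithms for the same problem are often fast on different instances, and much can be gained by choosing among them automatically [18]. The choice is usually learned offline, from a table of runtimes that is expensive to fill. An online method learns while it solves the instances of interest. The price of learning then appears as *regret*: the time spent in excess of the best selection rule in a given class.

Gagliolo and Schmidhuber [8] bounded this price by treating *time allocators*, rules for sharing a CPU among algorithms, as the arms of a bandit with an unknown bound on losses. Their bound grows with the number of instances. It is also polynomial in the number of allocators, and in the largest runtime of any of them, so a single allocator that fails to halt makes it void. An earlier method of theirs [7] uses allocators as experts, which suggests a logarithmic dependence on their number, but they could not bound its regret, since runtime is neither bounded nor convex in the shares. They close by asking for a method that uses several CPUs, as offline training can.

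In this paper we show that a single spare CPU overcomes all of these difficulties. Our method, SpareTA, runs on $Z+1$ CPUs and competes with $N$ allocators on $Z$ independent CPUs. Its expected regret in wall-clock time is
$$O(Z^2K\mathcal L\log N),$$
where $K$ is the number of algorithms, and $\mathcal L$ bounds the runtime of one designated *safe* allocator. The number of instances does not appear, $\mathcal L$ need not be known, and the instances may be chosen by an adversary. As in [8], we do not charge for bookkeeping or for switching among runs. We also let the method keep solved instances and work on them later, on its own $Z+1$ CPUs.

The bound has a simple reading. Running all algorithms on one training instance, with cutoff $\mathcal L$, costs up to $K\mathcal L$. For fixed $Z$, the lifetime price of learning is thus that of $O(\log N)$ training instances. We prove that this order cannot be improved, when $K$ and $\mathcal L$ are large and $N\ge K^3$, and that the spare CPU is necessary.

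An additional CPU is much weaker than a faster one. The algorithms are sequential, so it cannot shorten a run, and an allocator that gives each CPU to a single algorithm cannot be accelerated at all. Approaching the best allocator within a factor $1+\varepsilon$ is therefore not enough.

Section 2 places the result among earlier work, and Section 3 states the model. Section 4 presents SpareTA and its regret bound. Section 5 gives the two lower bounds, and Section 6 concludes. Proofs of the theorems are in the appendix.

## 2 Related work

Three distinctions help to compare guarantees for online selection.

**Capped vs. unbounded runtimes.** Many analyses abandon an instance after a fixed cutoff. We require every instance to be solved, and count all the time this takes.

**Full vs. censored information.** In prediction with expert advice, all losses are revealed after each trial. A portfolio reveals the runtime of the winner, and only lower bounds for the others. Further information costs CPU time.

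**Equal vs. augmented resources.** A learner may have the same hardware as its competitors, or more. The latter comparison is standard in scheduling [17].

Algorithm portfolios were proposed in [11, 10], and optimal ways of interleaving a set of algorithms were studied in [19]. Streeter, Golovin and Smith [20] gave a no-regret strategy for choosing a schedule online, with capped runtimes. A greedy variant is within $O(M^{3/4})$ of four times the optimum, on $M$ instances [21]. These methods occasionally run every algorithm up to the cap, as in label efficient prediction [2], and pay for those runs. We use the same kind of experiment, but in the background. Censored runtimes are treated under statistical assumptions in [12, 22]. Model-based allocation on several CPUs is discussed in [9].

The closest idea to ours is due to Bhaskara et al. [1]. They show that taking the better of two sampled experts gives regret $O(\log N)$ against an adversary, for bounded losses and full information. The gain from the second sample cancels the term of the regret that grows with time, and we use the same principle. Their results with partial information are for stochastic bandits. Falck and Orton [5] also study the minimum loss of several experts, with portfolios as a motivation; for a fixed number of experts played, their bounds grow polynomially with time. In our problem the one spare CPU has to provide this gain, collect the missing information, and rescue runs that would never end.

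The other tools we borrow are exponential weights [14, 6], with a second-order analysis [3], and the alternation of two learners to absorb a delay [23]. We also use time sharing in the style of universal search and universal restarts [13, 15], and the doubling of a loss bound as in [3, 8]. The product $K\log N$ in our lower bound is familiar from bandits with expert advice [4], although the proof here is different.

## 3 Algorithm selection with a spare CPU

Consider algorithms $a_1,\dots,a_K$ and instances $b_1,\dots,b_M$ of a decision problem. Algorithm $a_k$ solves $b_i$ after receiving CPU time $t_k(i)\in[1,\infty]$. The lower limit only fixes the unit of time.

All CPUs have unit speed, and each can be shared among runs in any proportion. A run can be suspended and resumed at no cost, but it cannot use two CPUs at once. Copies of an algorithm behave identically on the same instance. Runs with different random seeds count as different algorithms.

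A *thread* is a time allocator for one CPU, in the sense of [8]. It assigns shares to its own copies of the algorithms. The shares may depend on the history before $b_i$, on features of $b_i$, on the time the thread has received, and on what it observes of its own runs. If the thread is randomized, its random bits are fixed before it starts.

An *allocator* $\mathrm{TA}_j$ consists of $Z$ threads, which run on separate CPUs and do not communicate. Its loss $l_j(i)\in[1,\infty]$ is the time at which the first of them solves $b_i$, and $L_j(M)=\sum_{i\le M}l_j(i)$. For $Z=1$ and a static share $\mathbf s$, the loss is $\min_k t_k(i)/s_k$. We are given a finite or countable set of allocators, with prior weights $\pi_j>0$, $\sum_j\pi_j\le1$.

We are also given one *safe* thread $\mathrm{TA}_0$, whose solution times satisfy
$$l_0(i)\le\mathcal L\qquad\text{for all } i,$$
with $\mathcal L$ unknown. A complete solver can play this role. So can the uniform share, for which $\mathcal L=K\max_i\min_k t_k(i)$ depends only on the fastest algorithm for each instance.

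The selection method, or *master*, controls $Z+1$ CPUs. It receives $b_{i+1}$ at the moment it solves $b_i$, and its loss $L_E(M)$ is the wall-clock time at which $b_M$ is solved. It may run algorithms on any instance received so far. Only these runs consume time. Each instance may be chosen with knowledge of the whole past, but not of the random choices that the master is about to make.

To *replay $b_i$ at depth $x$* is to run every algorithm on $b_i$ for time $x$, or until it halts. This costs at most $Kx$. Within time $x$, no thread gives more than $x$ to any run. The replay therefore reveals, for every $j$ including $j=0$, whether $l_j(i)\le x$, and if so its value.

## 4 An algorithm with bounded regret

In the following, $\log$ is the natural logarithm, and $\langle\mathbf p,\mathbf x\rangle=\sum_jp_jx_j$. The master works in *epochs*, each with a guess $H$ of $\mathcal L$. Within an epoch we set, for $d=0,1,\dots$,
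$$h=40H,\qquad h_d=4^{-d}h,\qquad R_d=9\cdot2^{-d}Kh,\qquad \eta=\frac1{4000Z^2R_0}.\tag{1}$$

On each instance, the master draws a *leader* from a distribution $\mathbf p$ over allocators, and gives it $Z$ CPUs. The spare CPU has three jobs.

The first is a *search*, which protects against a slow leader. Half of the search's time goes to $\mathrm{TA}_0$. A fraction $1/(2n(n+1))$ goes to $\mathrm{TA}_{J_n}$, divided equally among its threads, where $J_1,J_2,\dots$ are drawn independently from $\mathbf p$. If $\mathrm{TA}_0$ receives time $H$ without halting, an *alarm* is raised. The search thus solves the instance, or raises the alarm, after CPU time
$$S=\min\Big\{2\min(l_0,H),\ \min_{n\ge1}2Zn(n+1)\,l_{J_n}\Big\}.\tag{2}$$

The second job is a *race* between the leader and one thread of another sampled allocator. This thread can exploit a small advantage only if it runs at almost full speed. We therefore leave a random fraction of the CPU to the search, which is sometimes very small.

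The third job is to replay old instances. This is done by background processes called *auditors*.

---

**Algorithm 1** Solve$(b_i,\mathbf p,H)$: time allocation for one instance.

1. Draw $I,J,J_1,J_2,\dots$ from $\mathbf p$, one of the $Z$ threads of $\mathrm{TA}_J$ uniformly, and $\varepsilon$ uniformly in $(0,1)$. Choose *race* mode with probability $1/4$, and *service* mode otherwise. All draws are independent.
2. Run $\mathrm{TA}_I$ on $Z$ CPUs. At the same time, use the spare CPU as follows.
   - In service mode, give a share $1/2$ to the search, and a share $2^{-d-2}$ to auditor $d$, for $d=0,1,\dots$
   - In race mode, give a share $1-\varepsilon$ to the drawn thread and $\varepsilon$ to the search. After wall-clock time $h$, give the whole CPU to the search.
3. Stop when $b_i$ is solved or the alarm is raised. Let $c(i)$ be the elapsed time. Set $w(i)=c(i)$ in service mode, and $w(i)=0$ in race mode.

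---

We now describe how $\mathbf p$ is learned. For a given instance, and the $\mathbf p$ used on it, let $m=\inf\{x:P(S>x)\le1/2\}$ be the median search time. Define
$$\kappa=20m,\qquad \phi_j=\min(l_j,\kappa),\qquad \bar\phi=\langle\mathbf p,\boldsymbol\phi\rangle,\qquad \bar w_d=E\{\min(w,h_d)\}=\tfrac34E\{\min(l_I,2S,h_d)\}.$$
The expectations are over the draws of Algorithm 1. The *update of level $d$* for this instance is the vector
$$g_j=\frac{R_0}{\bar w_0}(\phi_j-\bar\phi)\quad(d=0),\qquad\qquad g_j=\frac{R_d}{\bar w_d}\,\kappa\,\mathbf 1[\,2\kappa\le h_d<l_j\,]\quad(d\ge1).\tag{3}$$
To *apply* it to a weight vector $\mathbf v$ is to multiply each $v_j$ by $e^{-\eta g_j}$.

A replay at depth $h_d$ determines the update of level $d$. Indeed, it gives $\bar w_d$ and the distribution of $S$ up to $h_d$. From this distribution one can decide whether $2\kappa\le h_d$, and in that case find $\kappa$. For $d=0$ it suffices to note that $S\le2H$, so that $\kappa\le h$.

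The updates of level $0$ estimate the truncated losses $\phi_j$. The others, which we call *penalties*, lower the weight of allocators that are much slower than the search. Such allocators are costly in race mode, when $\varepsilon$ is small. Shallow replays are cheap, so these allocators can be penalized quickly even when the instances are far easier than $H$.

To choose what to replay, we group consecutive instances into *windows*. A window of level $d$ is *full* as soon as the sum of $\min(w(i),h_d)$ over its instances reaches $8\cdot2^{-d}Kh$. This sum is therefore always below $R_d$. To *draw* from the window is to select each of its instances with probability $\min(w(i),h_d)/R_d$, and none with the remaining probability. The drawn instance is replayed at depth $h_d$. Windows of level $0$ are called *blocks*.

---

**Algorithm 2** SpareTA$(\pi)$: online selection with one spare CPU.

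Start an epoch with $H=1$. At the start of every epoch, discard all pending replays, set two weight vectors equal to $\pi$, and open a block. Blocks use the two vectors alternately. Opening a block also opens a window of each level $d\ge1$.

For each instance $b_i$:

1. Let $\mathbf p(i)$ be the vector of the current block, normalized. Call Solve$(b_i,\mathbf p(i),H)$.
2. If the alarm was raised, run $\mathrm{TA}_0$ at full speed until it solves $b_i$. Start a new epoch with $H=2^{\lceil\log_2l_0(i)\rceil}$, and skip steps 3 and 4.
3. For each $d\ge1$ whose window is full:
   - apply to the current vector the update drawn from the previous window of level $d$ in this block, if any;
   - draw from the full window, hand the replay to auditor $d$, and open a new window of level $d$.
4. If the block is full:
   - apply to the other vector the updates left by the previous block, with the one of level $0$ last;
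   - draw from the block and from each open window of level $d\ge1$;
   - hand to auditor $0$ all replays whose updates have not been applied, and open a new block.

---

Every update is ready when it is needed. During a full window of level $d$, auditor $d$ receives time at least $2^{-d-2}\cdot8\cdot2^{-d}Kh=2Kh_d$. For $d\ge1$, it needs at most $Kh_d$. Auditor $0$ inherits at most one replay of level $0$ and two of each other level, and these cost at most $Kh+2K\sum_{d\ge1}h_d<2Kh$.

Only finitely many processes need to be started. Since runtimes are at least $1$, the terms of (2) with $Zn(n+1)>H$ are irrelevant, and all penalties with $h_d<80$ are zero.

**Theorem 1.** *In the model of Section 3, suppose that $l_0(i)\le\mathcal L$ for all $i$. There is an absolute constant $C$ such that, for every $M$ and every allocator $j$, SpareTA on $Z+1$ CPUs satisfies*
$$E\{L_E(M)\}\ \le\ E\Big\{\sum_{i=1}^M\min\big(l_j(i),80\mathcal L\big)\Big\}+C\,Z^2K\mathcal L\log\frac1{\pi_j}+4\mathcal L.\tag{4}$$

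The sum on the right is at most $L_j(M)$. If the instances and the allocators do not depend on the master's random choices, (4) bounds the regret against the best allocator in hindsight. If an allocator learns from the master's runs, $l_j(i)$ is its loss given the actual history, as in [8].

**Corollary 1.** *Under the same assumptions, with $K,N\ge2$ and a suitable prior, the expected regret of SpareTA is:*

1. *$O(Z^2K\mathcal L\log N)$ against each of $N$ given allocators;*
2. *$O(Z^3K\mathcal L\log K)$ against each portfolio of $Z$ algorithms, run one per CPU;*
3. *$O(Z^3K\mathcal L^2\log K)$ against each fixed schedule in which every thread runs one algorithm per unit time step.*

*Proof.* For the first two claims take a uniform prior, noting that there are at most $K^Z$ portfolios. For the third, give weight $K^{-Zn}/(n(n+1))$ to each schedule of $n$ steps, continued arbitrarily. The sum in (4) depends only on the first $\lceil80\mathcal L\rceil$ steps of a schedule. ∎

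In the setting of [8], where $Z=1$ and all allocators have losses at most $\mathcal L$, any of them can be the safe one. Two CPUs then give regret $O(K\mathcal L\log N)$.

## 5 Lower bounds

Both results in this section hold for every master allowed by Section 3, including those that share CPUs, move runs between CPUs, or work on old instances. The hard sequences are fixed in advance, and regret means $E\{L_E(M)\}-\min_jL_j(M)$. The first result shows that the spare CPU is needed, even for two static allocators.

**Theorem 2.** *For every $Z\ge1$ there are two static allocators on $Z$ CPUs, over $K=Z+1$ algorithms, with the following property. For every master on $Z$ CPUs and every $M\ge Z$, some sequence with all runtimes in $[1,3/2]$ gives regret at least $\sqrt M/(8Z^{3/2})$.*

The second shows that a fixed number of further CPUs can only improve the constant.

**Theorem 3.** *For every $Z'\ge1$ there are constants $c_0>0$ and $K_0$ such that the following holds whenever $K\ge K_0$, $N\ge K^3$ and $\mathcal L\ge8$. There are $N$ allocators, each running a single algorithm per instance, and a safe thread, such that every master on $Z'$ CPUs has regret at least $c_0K\mathcal L\log N$ on some sequence with $l_0(i)\le\mathcal L$ for all $i$.*

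For fixed $Z$, and in the range of Theorem 3, the minimax regret with one spare CPU, over sequences of all lengths, is thus $\Theta(K\mathcal L\log N)$.

## 6 Conclusions

With as many CPUs as its competitors, an online selection method can be made to pay for learning indefinitely. With one more, the expected price is bounded, and logarithmic in the number of competitors. This holds for dynamic, per instance allocators, without statistical assumptions, and with a runtime bound on only one allocator.

The result has limits. It concerns wall-clock time, and does not save total CPU time. Bookkeeping is not charged, although a direct implementation evaluates every allocator after each replay. This is prohibitive for classes as large as the one in the third part of Corollary 1. The proof gives $C\le1.2\cdot10^7$, a constant we have not tried to optimize, and we report no experiments.

Two questions remain open. The first is the correct dependence on $Z$, which our bounds do not determine. The second is which large classes of allocators admit a bounded regret when the master's own computation is charged to the spare CPU as well.

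## Appendix

### A.1 Proof of Theorem 1

We analyze first one instance, then one block, and finally the whole sequence. In the first two lemmas the instance, $\mathbf p$ and $H$ are fixed, and probabilities refer to the draws of Algorithm 1.

**Lemma 1.** *We have $E\{S\}\le6m$. If $d=0$ or $h_d\ge2\kappa$, then $\bar w_d\ge m/(25Z)$.*

*Proof.* Let $G(y)=P(l_I>y)$. By (2),
$$P(S>x)=\mathbf 1[\,2\min(l_0,H)>x\,]\prod_{n\ge1}G\Big(\frac{x}{2Zn(n+1)}\Big).$$
Fix an integer $q\ge1$. Each of the $q$ indices $n'$ with $q(n-1)<n'\le qn$ satisfies $n'(n'+1)\le q^2n(n+1)$. Since $G$ is nonincreasing, it follows that $P(S>q^2x)\le P(S>x)^q$. Taking $x=m$ gives $P(S>q^2m)\le2^{-q}$, and so
$$E\{S\}\le m+m\sum_{q\ge1}(2q+1)2^{-q}=6m.$$

For the second claim, $P(S\ge m)\ge1/2$ by the definition of $m$. As $S\le4Zl_{J_1}$, we also have $P(l_I\ge m/(4Z))\ge1/2$. These two events are independent, and $h_d\ge m$ in both cases of the lemma. Hence
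$$\bar w_d\ge\frac34\cdot\frac14\cdot\frac m{4Z}\ge\frac m{25Z}.\qquad∎$$

By Lemma 1 and (1), in those two cases
$$\frac{\eta R_d\,\kappa}{\bar w_d}\le\frac{2^{-d}\cdot500Z}{4000Z^2}\le\frac{2^{-d}}8.\tag{5}$$
For a penalty of level $d$, the entries of $\eta\mathbf g$ therefore lie in $[0,2^{-d}/8]$. For an update of level $0$, they have mean zero under $\mathbf p$ and lie in an interval of length $1/8$.

Now define
$$V=\sum_jp_j(\phi_j-\bar\phi)^2,\qquad n_j=\#\{d\ge1:\ 2\kappa\le h_d<l_j\},\qquad \bar n=\sum_jp_jn_j.$$

**Lemma 2.** *For every $j$,*
$$\phi_j+\kappa n_j\le\min(l_j,h).\tag{6}$$
*The elapsed time $c$ of Algorithm 1 satisfies*
$$E\{c\}\le\bar\phi+\frac{\kappa\bar n}3-\frac{\eta R_0V}{\bar w_0}.\tag{7}$$

*Proof.* If $n_j=0$, (6) follows from $\kappa\le h$. Otherwise the largest depth counted by $n_j$ is at least $2\kappa\cdot4^{n_j-1}\ge\kappa(1+n_j)$, and it is smaller than both $l_j$ and $h$. This proves (6).

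Let $D_j=\sum_{j'}p_{j'}(\phi_j-\phi_{j'})_+^2$, so that $\sum_jp_jD_j=V$. We claim that
$$E\{c\mid I=j\}\le\phi_j+\frac{\kappa n_j}3-\frac{D_j}{8Z\kappa}.\tag{8}$$

*Case $l_j\le\kappa$.* In both modes $c\le l_j=\phi_j$. Given $J$, with probability at least $1/(4Z)$ the mode is race and the drawn thread has solution time $l_J$. In that event $c\le\min(l_j,\,l_J/(1-\varepsilon))$, because the race is not interrupted before time $h\ge l_j$. For $0<y<x\le\kappa$,
$$\int_0^1\Big(x-\frac y{1-\varepsilon}\Big)_+d\varepsilon=x\,f(y/x)\ge\frac{(x-y)^2}{2\kappa},\qquad f(r)=1-r+r\log r.$$
The inequality holds because $f(1)=f'(1)=0$ and $f''\ge1$ on $(0,1]$. Apply it with $x=\phi_j$ and $y=l_J=\phi_J$ whenever $\phi_J<\phi_j$, and average over $J$. This gives (8).

*Case $l_j>\kappa$.* In service mode $c\le2S$, whose mean is at most $12m$. In race mode, let $x=\min(l_j,h)\ge\kappa$. The search has share $\varepsilon$ until time $h$ and the whole CPU afterwards, so $c\le\min(x,S/\varepsilon)+S$. Moreover,
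$$P(S/\varepsilon>t)\le\min(1,E\{S\}/t)\le\min(1,6m/t).$$
Integrating over $t\in[0,x]$, the mean of $c$ in race mode is at most $12m+6m\log(x/(6m))$.

Every interval $[y,4y)\subseteq(0,h)$ contains a depth $h_d$ with $d\ge1$. Hence $x<2\kappa\cdot4^{n_j+1}=160m\cdot4^{n_j}$, and the mean in race mode is at most $32m+9mn_j$. Combining the two modes,
$$E\{c\mid I=j\}\le\tfrac34\cdot12m+\tfrac14(32m+9mn_j)\le17m+\frac{\kappa n_j}3.$$
Here $\phi_j=20m$ and $D_j/(8Z\kappa)\le\kappa/8<3m$, so (8) holds again.

Finally, average (8) over $j$. By Lemma 1,
$$\frac{\eta R_0}{\bar w_0}\le\frac{25Z}{4000Z^2m}=\frac1{8Z\kappa},$$
and (7) follows. ∎

From now on, in $\langle\mathbf p,\mathbf g\rangle$ and $\langle\mathbf p,\mathbf g^2\rangle$, the distribution $\mathbf p$ is the one used on the instance from which the update $\mathbf g$ was drawn. It may differ from the distribution to which $\mathbf g$ is applied. The next lemma controls this difference.

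For the analysis only, we close the last block of each epoch at the epoch's last instance. We draw from it and from its open windows, and apply all outstanding updates to their vectors, with level $0$ last. This has no effect on the master's behavior.

**Lemma 3.** *Let $\mathbf v$ be the vector used in a block, and $W=\sum_jv_j$. The updates drawn in this block change $\log W$ by at most*
$$\eta^2\sum_{\text{level }0}\langle\mathbf p,\mathbf g^2\rangle-\frac\eta3\sum_{\text{penalties}}\langle\mathbf p,\mathbf g\rangle,$$
*where the first sum has at most one term.*

*Proof.* From the start of the block until its update of level $0$, the vector receives only the penalties drawn in this block. Its entries can therefore only decrease. For two moments $s\le t$ in this period, let $\Delta(s,t)=\log W_s-\log W_t$, and let $\Delta$ be the decrease over the whole period.

The normalized vectors satisfy $\mathbf p_s\ge(W_t/W_s)\,\mathbf p_t$. Their total variation distance is thus at most $1-W_t/W_s\le\Delta(s,t)$. If the entries of $\mathbf x$ lie in an interval of length $a$, then
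$$|\langle\mathbf p_s,\mathbf x\rangle-\langle\mathbf p_t,\mathbf x\rangle|\le a\,\Delta(s,t).\tag{9}$$

Consider a penalty $\mathbf g$ of level $d$. Let $s$ be the start of its instance, and $t$ the moment just before it is applied. By (5) and (9), it decreases $\log W$ by
$$-\log\langle\mathbf p_t,e^{-\eta\mathbf g}\rangle\ \ge\ \tfrac12\langle\mathbf p_t,\eta\mathbf g\rangle\ \ge\ \frac\eta2\langle\mathbf p,\mathbf g\rangle-\frac{2^{-d}}{16}\Delta(s,t).$$
The penalty drawn from the $r$-th window of level $d$ is applied before any instance of window $r+2$ starts. The intervals $(s,t)$ of one level therefore cover each update at most twice. Writing $X=\eta\sum_{\text{penalties}}\langle\mathbf p,\mathbf g\rangle$ and summing,
$$\Delta\ge\frac X2-\sum_{d\ge1}\frac{2^{-d}}{16}\cdot2\Delta=\frac X2-\frac\Delta8,\qquad\text{so}\qquad\Delta\ge\frac{4X}9.$$

Now consider the update $\mathbf g$ of level $0$, if there is one, applied at a moment $t$. By (5), the entries of $e^{-\eta\mathbf g}$ lie in an interval of length at most $e^{1/8}/8<1/4$. We use (9), the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\langle\mathbf p,\mathbf g\rangle=0$, to obtain
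$$\log\langle\mathbf p_t,e^{-\eta\mathbf g}\rangle\le\langle\mathbf p,e^{-\eta\mathbf g}\rangle-1+\frac\Delta4\le\eta^2\langle\mathbf p,\mathbf g^2\rangle+\frac\Delta4.$$
The lemma follows, since $-\Delta+\Delta/4\le-X/3$. ∎

**One epoch.** Fix an allocator $j$ and a power of two $H$. At most one epoch uses this value; if none does, the sums below are empty. Each of the two vectors starts with $\log W\le0$. It ends with $\log W\ge\log\pi_j-\eta\sum g_j$, where the sum is over the updates applied to it. Adding Lemma 3 over all blocks of the epoch gives, on every outcome,
$$\sum_{\text{level }0}\Big(-g_j-\eta\langle\mathbf p,\mathbf g^2\rangle\Big)+\sum_{\text{penalties}}\Big(\frac{\langle\mathbf p,\mathbf g\rangle}3-g_j\Big)\le\frac2\eta\log\frac1{\pi_j}.\tag{10}$$

By (3), if instance $i$ is drawn at level $d$, its term in (10) can be written $R_d\,y_d(i)/\bar w_d(i)$, where
$$y_0=\bar\phi-\phi_j-\frac{\eta R_0V}{\bar w_0},\qquad\sum_{d\ge1}y_d=\frac{\kappa\bar n}3-\kappa n_j.$$

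Let $\mathcal F_i$ contain the history before $b_i$, together with $b_i$ and the losses of all threads on it, but not the draws that Algorithm 1 makes for $b_i$. It determines $y_d(i)$, $\bar w_d(i)$, and whether $i$ belongs to the epoch. Given the history up to the closing of its window, instance $i$ is drawn at level $d$ with probability $\min(w(i),h_d)/R_d$. Given $\mathcal F_i$, it is therefore drawn with probability $\bar w_d(i)/R_d$.

Only finitely many levels contribute, and all terms are bounded. The expectation of the left side of (10) is thus
$$E\Big\{\sum_{i\in\text{epoch}}\ \sum_{d\ge0}y_d(i)\Big\}.$$
By (6) and (7), $\sum_{d\ge0}y_d(i)\ge E\{c(i)\mid\mathcal F_i\}-\min(l_j(i),h)$. Substituting the value of $\eta$, we obtain
$$E\Big\{\sum_{i\in\text{epoch}}\big[c(i)-\min(l_j(i),40H)\big]\Big\}\le2.88\cdot10^6\,Z^2KH\log\frac1{\pi_j}.\tag{11}$$

**All epochs.** An alarm implies $l_0(i)>H$. The successive values of $H$ are therefore distinct powers of two, each smaller than $2\mathcal L$. In particular $40H\le80\mathcal L$, and the sum of all possible values of $H$ is less than $4\mathcal L$.

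The only time not counted in the $c(i)$ is spent finishing an instance after an alarm. Each such delay is at most $l_0(i)$, which is at most the next value of $H$. These delays add up to less than $4\mathcal L$. Summing (11) over the possible values of $H$ gives (4), with $C=1.152\cdot10^7$. ∎

### A.2 Proof of Theorem 2

In this proof and the next, an algorithm reveals nothing before it halts. We bound the regret on a random sequence. By averaging, the same bound then holds on some fixed sequence [16, Ch. 2].

Let $\delta=1/(2Z)$. On each instance, one of the $Z+1$ algorithms, chosen uniformly and independently, has runtime $1$. The others have runtime $1+\delta$.

Fix the past and the master's random bits, and consider what the master does on $b_i$ as long as no run on $b_i$ halts. By time $1+\delta$ it has used CPU time at most $Z+1/2$. Some algorithm therefore has no run that has reached time $1$. This algorithm is the fast one with probability $1/(Z+1)$, and in that case the instance takes time at least $1+\delta$. Every instance takes time at least $1$, so
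$$E\{L_E(M)\}\ge M+\frac{\delta M}{Z+1}.$$

For $j=1,2$, let $\mathrm{TA}_j$ run all algorithms except $a_j$, one per CPU. Then $L_j(M)=M+\delta M_j$, where $M_j$ counts the instances on which $a_j$ is fast. With $Y=M_1-M_2$,
$$E\{\min_jL_j(M)\}=M+\frac{\delta M}{Z+1}-\frac\delta2E|Y|.$$

The variable $Y$ is a sum of $M$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $s=2M/(Z+1)\ge M/Z\ge1$, and $E\{Y^4\}\le s+3s^2\le4s^2$. By Hölder's inequality,
$$E|Y|\ge\frac{s^{3/2}}{(4s^2)^{1/2}}=\frac{\sqrt s}2.$$
The regret is at least $\delta\sqrt s/4\ge\sqrt M/(8Z^{3/2})$. ∎

### A.3 Proof of Theorem 3

Set
$$k=K-1,\qquad\beta=\frac{\mathcal L}8,\qquad\gamma=\frac1{128Z'},\qquad r=\Big\lfloor\frac{\log N}{2\log(1/\gamma)}\Big\rfloor,\qquad M=\Big\lfloor\frac{\gamma kr}{256eZ'}\Big\rfloor,\qquad Q=4Z'M.$$
Then $\gamma^r\ge N^{-1/2}$ and $eQ/(kr)\le\gamma/64$. If $K_0$ is large enough, we also have $r\ge1$, $M\ge4r$, and $M\ge4c_0K\log N$ for a constant $c_0>0$ depending only on $Z'$.

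**The allocators.** On $b_i$, allocator $j$ runs the algorithm with index $f_j(i)\in\{1,\dots,k\}$. We say that a pair $(i,a)$ *hits* $j$ if $a=f_j(i)$. We want functions $f_j$ with the following property.

$(*)$ For every set of at most $Q$ pairs, fewer than $N\gamma^r/8$ allocators are hit $r$ or more times.

Choose all values $f_j(i)$ uniformly and independently. A fixed set of at most $Q$ pairs hits a given $j$ at least $r$ times with probability at most
$$\binom Qrk^{-r}\le\Big(\frac{eQ}{kr}\Big)^r\le\Big(\frac\gamma{64}\Big)^r.$$
Let $A=\lceil N\gamma^r/8\rceil\ge\sqrt N/8$. The probability that this happens for at least $A$ allocators is at most
$$\Big(\frac{eN(\gamma/64)^r}A\Big)^A\le\Big(\frac{8e}{64}\Big)^A\le2^{-A}.$$
There are at most $(Mk+1)^Q$ sets of pairs. The binary logarithm of this number is $O(K\log^2N)=O(N^{1/3}\log^2N)$, which is less than $A$ when $K_0$ is large. By the union bound, functions satisfying $(*)$ exist. We fix them.

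**The instances.** The safe thread runs $a_K$, which always has runtime $\mathcal L$. Under the distribution $P_0$, each other algorithm has runtime $\beta$ with probability $\gamma$, and $\infty$ otherwise, independently for all pairs $(i,a)$. The distribution $P_j$ is the same, except that all pairs hitting $j$ have runtime $\beta$. We draw $j$ uniformly, and the runtimes from $P_j$. Then $L_j(M)=M\beta$.

**The master.** Fix its random bits. A pair $(i,a)$ with $a\le k$ is *probed* when, for the first time, a run of that algorithm on $b_i$ reaches time $\beta$. The probe *succeeds* if the run halts. Order the probes by time, breaking ties in a fixed way. They are the master's only source of information about the runtimes, so each probe is determined by the outcomes of the earlier ones.

Let $B_j$ be the event that at least $r$ of the first $Q$ probes hit $j$. A sequence of outcomes ending at the $r$-th hit is at most $\gamma^{-r}$ times as likely under $P_j$ as under $P_0$. Together with $(*)$, this gives
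$$\frac1N\sum_jP_j(B_j)\le\frac{\gamma^{-r}}N\sum_jP_0(B_j)\le\frac18.$$

Under $P_j$, a probe that does not hit $j$ succeeds with probability $\gamma$, given the earlier outcomes. Among the first $Q$ probes, the expected number of such successes is at most $\gamma Q=M/32$. By Markov's inequality, this number reaches $M/4$ with probability at most $1/8$. Hence, with probability at least $3/4$, fewer than $r+M/4\le M/2$ of the first $Q$ probes succeed.

On this event $L_E(M)>4M\beta$. Indeed, within time $4M\beta=M\mathcal L/2$, the master completes at most $4Z'M=Q$ probes. In the same time it solves at most $M/2$ instances with $a_K$, since each of these takes wall-clock time at least $\mathcal L$. To finish, it would need at least $M/2$ successful probes.

It follows that $E\{L_E(M)\}\ge3M\beta$. The regret is at least $2M\beta=M\mathcal L/4\ge c_0K\mathcal L\log N$. ∎
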